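# The exact tree projection of white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much energy an exact tree projection extracts from Gaussian white noise. On a wavelet tree that is deep compared with the sparsity $k$, the energy is $\lambda_ck-\frac{11}{6s_0}\log k+O(\log\log k)$ with high probability, where $\lambda_c$ and $s_0$ depend only on the tree order. The linear programming and Lagrangian relaxations have value $\lambda_ck+O(1)$, so the logarithmic term is their gap. If the sparsity need only be at least $k$, the coefficient $11/6$ becomes $3/2$.

**Index terms.** Sparse representations, wavelets, tree projection, duality gap, branching random walks.

## I. Introduction

Wavelet coefficients are indexed by a tree, and the significant coefficients of a piecewise smooth signal tend to form a subtree containing the root [2]. The tree projection $\mathcal P_k$ retains the most energetic such subtree with $k$ nodes. When it is used for denoising or recovery, it also retains whatever noise it can fit. This paper asks how much.

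Cartis and Thompson [1] compute $\mathcal P_k$ exactly in $O(Nk)$ operations, where $N$ is the signal dimension. They point out that two earlier methods, the Condensing Sort and Select Algorithm (CSSA) [3] and the Complexity-Penalized Sum of Squares (CPSS) [4], solve only relaxations. Later work has concentrated on running time [5]–[7]. Gaussian quantities in the tree model have been controlled by a union bound over supports [2], [8], which for binary trees bounds the noise energy by about $5.47k$. We know of no work that asks how far the relaxations are from the exact projection on noise.

In this paper, we find the exact energy on deep trees up to $O(\log\log k)$, and show that the relaxations overshoot it by $\frac{11}{6s_0}\log k$. The coefficient arises as follows. The noise divides the tree into cells, and a cell has $k$ nodes with probability about $k^{-5/2}$. Giving up energy $x$ gives access to about $e^{s_0x}$ cells. Once a cell of size about $k$ is found, the cardinality can be adjusted cheaply by about $k^{2/3}$, and no further. We therefore need $e^{s_0x}k^{-5/2}k^{2/3}\approx1$.

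Some closely related work lies in probability. Describing the leading constant through a distributional recursion is an idea of Aldous [9], [10]. With integer weights the recursion is the parking process. Its cluster decomposition and the exponent $5/2$ appear in [11], and Contat and Curien [12] prove that exponent for bounded integer weights using a $3/2$-stable walk along branches. We borrow both ideas, but need new proofs for Gaussian weights. Generating function estimates like Lemma 4 are used for the Derrida–Retaux recursion [13]. Logarithmic corrections for the best *path* in a tree are well known [14], [15]. None of these works treats the best subtree of prescribed cardinality.

## II. Further motivation and preliminaries

We use the tree of [1]. The root has $d-1$ children, where $d\ge2$, every other node above level $J$ has $d$ children, and $N=d^J$. We continue the tree downwards indefinitely and give the nodes independent weights $\xi_v=z_v^2$, with $z_v$ standard normal. A *rooted tree* is a finite set $T$ of nodes that contains the root and is closed under taking parents. Its boundary $\partial T$ consists of the children of its nodes that lie outside it. By [1, Lemma 1],
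$$F_k:=\|\mathcal P_k(z)\|_2^2=\max_{|T|=k}\sum_{v\in T}\xi_v,$$
where $T$ ranges over rooted trees within levels $0,\dots,J$.

Let $\Lambda_k$ be the value of the linear programming relaxation solved by the CSSA. The superlevel sets of a feasible point are rooted trees, so $\Lambda_k$ is the largest mean energy of a mixture of these trees with mean cardinality $k$. By duality, it is also the best bound given by the CPSS. Throughout, $c$ and $C$ denote positive constants depending only on $d$.

With multiplier $\lambda$, the CPSS computes at each non-root node
$$W_0=0,\qquad W_{n+1}=\Big(\xi-\lambda+\sum_{i=1}^dW_n^{(i)}\Big)^+,\tag1$$
where superscripts refer to children. Thus $W_n$ is the maximum of $\sum(\xi_v-\lambda)$ over possibly empty subtrees hanging from the node and occupying at most $n$ levels. Put
$$A(s)=\mathbb Ee^{s(\xi-\lambda)}=e^{-\lambda s}(1-2s)^{-1/2}.$$

Since $\mathbb EW_{n+1}\ge1-\lambda+d\,\mathbb EW_n$, either $\mathbb EW_n\le(\lambda-1)/(d-1)$ for all $n$, or $\mathbb EW_n$ grows like $d^n$. The first alternative is a closed condition on $\lambda$. It holds for large $\lambda$, because $\mathbb Ee^{sW_{n+1}}\le1+A(s)(\mathbb Ee^{sW_n})^d$. Let $\lambda_c>1$ be the smallest $\lambda$ for which it holds.

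From now on $\lambda=\lambda_c$. At each non-root node, $W_n$ increases to an integrable limit $W=Y^+$, where $Y=\xi-\lambda+\sum_iW^{(i)}\ge-\lambda$. Define
$$\phi(s)=\mathbb Ee^{sW},\qquad g(s)=dA(s)\phi(s)^{d-1},\qquad B(s)=\mathbb E[1-e^{sY};Y\le0].$$
Then $B$ is entire, and $\phi=A\phi^d+B$ wherever $\phi$ is finite.

**Lemma 1.** *There are $s_0\in(0,\frac12)$ and $\gamma>0$ such that $\phi(s)<\infty$ exactly when $s\le s_0$. Moreover $g>1$ on $[0,s_0)$, $g(s_0)=1$, and*
$$g(s_0-\sigma)=1+(\gamma+o(1))\sigma^{3/2}\qquad(\sigma\downarrow0).$$

*Proof.* Fix $r$. Let $X=\xi-\lambda+\sum_{i<d}W_r^{(i)}$ and $g_r(s)=d\,\mathbb Ee^{sX}$, so that $g_r\uparrow g$. Put $U(x)=\mathbb E(W-x)^+-\mathbb E(W_r-x)^+$. This function is nonnegative, and equals $U(0)>0$ for $x\le0$. Increments of a convex function are superadditive and $W_r\le W_{r+1}$, so
$$U(x)\ge d\,\mathbb EU(x-X)\qquad(x\ge0).\tag2$$

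We first show that $\min g=1$. Let $S_t$ be a walk with steps distributed as $X$. Iterating (2) gives $d^t\,\mathbb P(S_t=\max_{0\le j\le t}S_j)\le1$. By the cyclic lemma [16], this probability is at least $\mathbb P(S_t\ge0)/t$. Cramér's theorem therefore gives $\min_{s\ge0}g_r\le1$. The sets $\{s\ge0:g_r(s)\le1\}$ are compact and nested, so $g(s_0)\le1$ for some $s_0\in(0,\frac12)$.

Suppose that $g(s)<1$ for some $s>0$. Then there are $y>\phi(s)$ and $\varepsilon>0$ with $e^{\varepsilon s}A(s)y^d+B(s)\le y$. Run (1) with multiplier $\lambda-\varepsilon$, starting from the law of $W$. The laws increase, so the term corresponding to $B(s)$ can only decrease. The exponential moment at $s$ therefore stays below $y$, contradicting the minimality of $\lambda_c$. Hence $g\ge1$. Since $(\log g)''\ge(\log A)''\ge2$, the minimizer $s_0$ is unique, and $\log g(s_0-\sigma)\ge\sigma^2$.

Next suppose that $\phi(s_1)<\infty$ for some $s_1>s_0$. Choose $r$ with $g_r(s_1)>1\ge g_r(s_0)$. The function $f(x)=e^{s_1x}-e^{s_0x}$ is negative for $x<0$, so integrating (2) against it gives
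$$\int_0^\infty fU\ \ge\int_0^\infty\big(g_r(s_1)e^{s_1x}-g_r(s_0)e^{s_0x}\big)U(x)\,dx\ \ge\ g_r(s_1)\int_0^\infty fU.$$
This is impossible, since the integral is finite and positive.

Finally, put $a=(dA)^{1/(d-1)}$, $y=a\phi=g^{1/(d-1)}$ and $\Pi(y)=y^d/d-y+(d-1)/d$. Then $\Pi\ge0$ on $[0,\infty)$, with only a double zero at $1$. The equation for $\phi$ becomes
$$\Pi(y)=Z(s):=(d-1)/d-a(s)B(s).\tag3$$
The function $Z$ is analytic at $s_0$, with a zero of some order $q$, so $y(s_0-\sigma)-1\sim c\sigma^{q/2}$.

If $q$ were even, $\phi$ would continue analytically past $s_0$. But the Laplace transform of a positive measure is singular at its abscissa of convergence [17]. Convexity of $y$ excludes $q=1$, and $\log g(s_0-\sigma)\ge\sigma^2$ excludes $q\ge5$. Hence $q=3$. □

For $d=2$, the condition $2A(s_0)\le1$ gives $\lambda_c>3.69$. At $\lambda=4.7$ and $s=0.38$, we have $A<0.3422$ and $\mathbb E(1-e^{s(\xi-\lambda)})^+<0.7264$, so induction gives $\mathbb Ee^{sW_n}\le1.45$ for all $n$. Thus $\lambda_c\le4.7$, and the union bound is not sharp.

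## III. The cell decomposition

Call a non-root node *void* if $W=0$. This has probability $p>0$, since $B(s_0)=(1-1/d)\phi(s_0)>0$. The *cluster* $H_v$ is the set of nodes reached from $v$ by descending paths with no void node. It is empty if $v$ is void. Clusters are almost surely finite, because $e=\mathbb E[e^{s_0W};|H|=\infty]$ satisfies $e\le A(\phi^d-(\phi-e)^d)$ at $s_0$, and $g(s_0)=1$ forces $e=0$.

The *cell* $K$ of a void node consists of that node and the clusters of its children. It has size $M=1+\sum_i|H^{(i)}|$ and *price* $\pi=-Y\in[0,\lambda]$. Its $\nu=(d-1)M+1$ boundary nodes are void, and start its child cells. The root and the clusters of its children form the root cell $K_0$, of price zero. We write $\mathbb P^0$ for the law of the weights at and below a node, given that it is void.

**Lemma 2.** *Let $V$ be $\xi_{\rm root}-\lambda$ plus the sum of $W$ over the root's children. For every rooted tree $T$,*
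$$\sum_{v\in T}\xi_v=\lambda|T|+V-R(T),\qquad R(T)=\sum_{K\text{ meeting }T}\pi(K)+\sum_{v\in\partial T}W_v.$$
*Given a cell and its weights, the subtrees at its boundary nodes are independent with law $\mathbb P^0$.*

*Proof.* Sum $W_v=Y_v+Y_v^-$ over the non-root nodes of $T$, and add the definition of $V$. For the second claim, a given finite set is the cell exactly when its boundary nodes are void and its own weights satisfy certain inequalities. □

We study cells through a random walk. Let
$$X=\xi-\lambda+\sum_{i<d}W^{(i)},\qquad\mu=1+\sum_{i<d}|H^{(i)}|,$$
and let $\mathbb Q$ be their law reweighted by $d\,e^{s_0X}$. By Lemma 1, $\mathbb Q$ is a probability measure and $\mathbb E_{\mathbb Q}X=0$. Let $(S_n,L_n)$ be the walk with these steps, and put $\tau_w=\min\{n\ge1:w+S_n\le0\}$ for $w\ge0$.

Let $v$ lie $n$ levels below a node $u$, and read the steps along the path upwards from $v$. Then $u$ is void and $v\in K\cup\partial K$ exactly when $\tau_{W_v}=n$. In that case $\pi=-W_v-S_n$ and $M-|H_v|=L_n$. Summing over the $d^n$ choices of $v$ gives the following many-to-one formula (compare [18]). For $\Phi\ge0$ and any nonnegative function $f_v$ of the subtree at $v$,
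$$\mathbb E^0\sum_{v\in(K\cup\partial K)\setminus\{u\}}f_v\,\Phi(\pi,M-|H_v|,\operatorname{depth}v)=p^{-1}\,\mathbb E\big[fe^{s_0W}\bar\Phi(W)\big].\tag4$$
Here $\bar\Phi(w)=\mathbb E_{\mathbb Q}[e^{s_0\pi}\Phi(\pi,L_{\tau_w},\tau_w)]$, with $\pi=-w-S_{\tau_w}$. Taking $f$ to be the indicator of $W=0$ gives
$$\mathbb E^0\sum_{v\in\partial K}\Phi(\pi,M,\operatorname{depth}v)=\mathbb E_{\mathbb Q}[e^{s_0\pi}\Phi(\pi,L_{\tau_0},\tau_0)].\tag5$$
In particular, $\mathbb E^0[\nu e^{-s_0\pi}]=1$.

Under $\mathbb Q$, let $(\pi_i,M_i)$ be independent copies of $(-S_{\tau_0},L_{\tau_0})$, and put $P_h=\pi_1+\dots+\pi_h$. Starting from a void node, sum over the void nodes lying $h$ cells below it. Iterating (5) gives
$$\mathbb E^0\sum\Phi(\text{prices and sizes of the }h\text{ cells above})=\mathbb E_{\mathbb Q}\big[e^{s_0P_h}\Phi((\pi_i,M_i)_{i\le h})\big].\tag6$$

**Lemma 3.**

*(a) $\mathbb Q(L_{\tau_w}\ge r)\le C(1+w)r^{-1/2}$.*

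*(b) For $n\ge3$, the pair $(S_n,L_n)$ has a density $q_n(x,j)\le Cn^{-2}$ on $\mathbb R\times\mathbb Z$. For large $n$, we have $q_n(x,j)\ge cn^{-2}$ whenever $0\le x\le1$ and $j/n^{4/3}$ lies in a certain fixed interval in $(0,\infty)$.*

*Proof.* Put $s=s_0-\sigma$ and $G(\sigma,\theta)=\mathbb E_{\mathbb Q}e^{-\sigma X-\theta\mu}$. The function $\psi=\mathbb Ee^{sW-\theta|H|}$ satisfies
$$\psi=e^{-\theta}A\psi^d+B+\mathbb E[e^{sY}(1-e^{-\theta M});Y\le0],$$
and $G=de^{-\theta}A\psi^{d-1}$. As in (3), $y=G^{1/(d-1)}$ therefore satisfies
$$e^{\theta/(d-1)}\,\Pi(y)=\tfrac{d-1}d\big(e^{\theta/(d-1)}-1\big)+Z(s)-\theta b_\theta(s),\tag7$$
where $b_\theta(s)=\theta^{-1}a(s)\,\mathbb E[e^{sY}(1-e^{-\theta M});Y\le0]$.

By (5), $\mathbb E^0M<\infty$. So, as $\theta\downarrow0$, $b_\theta$ converges with its derivative, uniformly near $s_0$, to $b(s)=a(s)\mathbb E[Me^{sY};Y\le0]$. Since $a\phi$ has left derivative zero at $s_0$, we have $a'(s_0)<0$. Hence $\kappa:=-b'(s_0)>0$.

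For small $\theta$, the convex function $G(\cdot,\theta)$ crosses $1$ exactly once in $[0,s_0]$, from below, at a point $\sigma_\theta\to0$. The right side of (7) is nonnegative and vanishes there, so its derivative vanishes too. Writing $Z\sim\zeta\sigma^3$, we obtain $\sigma_\theta\sim t_*\sqrt\theta$, where $3\zeta t_*^2=\kappa$.

The martingale $e^{-\sigma_\theta S_n-\theta L_n}$ is bounded up to time $\tau_w$. Optional stopping gives
$$1-\mathbb E_{\mathbb Q}e^{-\theta L_{\tau_w}}\le\sigma_\theta(w+\lambda).$$
Taking $\theta=1/r$ proves (a).

At $\sigma=t\sqrt\theta$, subtracting the value at $\sigma_\theta$ shows that the right side of (7) equals $\zeta\theta^{3/2}\big((t-t_*)^2(t+2t_*)+o(1)\big)$. Consequently, for all $\sigma,\theta\ge0$,
$$G(\sigma n^{-2/3},\theta n^{-4/3})^n\to\exp\Big\{\gamma(\sigma-t_*\sqrt\theta)(\sigma+2t_*\sqrt\theta)^{1/2}\Big\}.$$
Thus $(S_n/n^{2/3},L_n/n^{4/3})$ converges in law. The marginals of the limit are nondegenerate stable laws of indices $3/2$ and $3/4$.

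The frequencies at which the limiting characteristic function has modulus $1$ form a closed group, invariant under $(\alpha,\beta)\mapsto(t\alpha,t^2\beta)$ for $t>0$. A nontrivial such group contains a coordinate axis, which would make a marginal degenerate. So the group is trivial. Let $\chi$ be the characteristic function of $(X,\mu)$. Locally uniform convergence of characteristic functions, applied with $n\approx(|\alpha|^{3/2}+|\beta|^{3/4})^{-1}$, gives
$$|\chi(\alpha,\beta)|\le\exp\{-c(|\alpha|^{3/2}+|\beta|^{3/4})\}$$
near the origin. Also $|\chi|\le(1+c\alpha^2)^{-1/4}$, because $\xi$ is an independent gamma variable under $\mathbb Q$. Finally, $|\chi(0,\beta)|<1$ for nonzero $\beta$ modulo $2\pi$, because $\mu$ takes both values $1$ and $2$.

Fourier inversion and dominated convergence now give
$$n^2q_n(x,j)-q(x/n^{2/3},j/n^{4/3})\to0$$
uniformly, where $q$ is the bounded continuous density of the limit. The limit is the convolution square of a rescaled copy of itself. Hence $\int q(0,u)\,du=\int\rho(x)\rho(-x)\,dx>0$, where $\rho$ is a $3/2$-stable density. So $q(0,\cdot)$ is positive on some interval, which proves (b). □

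**Lemma 4.** *The $\mathbb P^0$-probability that a cell has at least $j$ nodes of depth at most $n$ is at most $C\exp(-cjn^{-4/3})$.*

*Proof.* We may assume that $n$ is large. Let $N_i$ count the nodes of $H$ of depth less than $i$, and put $u_i(s)=\mathbb E[e^{sW}(e^{\theta N_i}-1)]$. Then
$$u_{i+1}=A\big[e^\theta(\phi+u_i)^d-\phi^d\big]-\omega_i,$$
where $\omega_i(s)$ is the integral of $e^{sY}$ against a positive measure carried by $-\lambda\le Y\le0$.

Set $\sigma=n^{-2/3}$, $s_1=s_0-\sigma$, $\delta=\eta/n$ and $\theta=\eta^2\sigma^2$, where $\eta$ is a small constant. Then $\theta\sigma=\delta^2$ and $\omega_i(s_0)\ge e^{-\sigma\lambda}\omega_i(s_1)$. The quantity
$$\Delta_i=u_i(s_0)-e^{-\sigma\lambda}u_i(s_1)$$
starts at zero and increases with $i$, since $N_i$ does. By Lemma 1, $g(s_1)\ge1+c/n$, and $A\phi^d$ is Lipschitz on $[0,s_0]$. So whenever $u_i(s_0)\le2\delta$,
$$0\le\Delta_{i+1}-\Delta_i\le C\delta^2-\frac cn\,u_i(s_1).\tag8$$

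Suppose that $i\le n$ and that $u_l(s_0)\le\delta$ for all $l<i$. Then $u_i(s_0)\le\delta+C(\delta^2+\theta)\le2\delta$. Now (8) gives both $\Delta_i\le Cn\delta^2$ and $u_i(s_1)\le Cn\delta^2$. Hence $u_i(s_0)\le C\eta\delta\le\delta$ if $\eta$ is small. By induction, $\mathbb Ee^{\theta N_n}\le2$. Apply this to the $d$ clusters of the cell and use Markov's inequality. □

**Lemma 5.** *For all $j,r\ge1$ and $\eta>0$,*
$$cj^{-5/2}\le\mathbb P^0(M=j)\le Cj^{-5/2}\log^3(2j),\tag9$$
$$\mathbb E[e^{s_0W};\,0<W\le\eta,\ |H|\ge r]\le C\eta^{1/2}(1+\eta)^2r^{-3/2},\tag{10}$$
$$\mathbb P^0(\pi\le\eta,\ M\ge r)\le C\eta^{1/2}r^{-3/2}.\tag{11}$$

*Proof.* Any $n$ steps with positive sum have a cyclic shift whose partial sums are all positive. A further step with $X\le-1$ and $\mu=1$ has positive probability. Hence
$$\mathbb Q(\tau_0=n+1,\ L_{n+1}=j)\ge\frac cn\,\mathbb Q(0<S_n\le1,\ L_n=j-1).$$
Summing over $n\asymp j^{3/4}$ and using Lemma 3(b) gives $\mathbb Q(L_{\tau_0}=j)\ge cj^{-3/2}$ for large $j$. By (5), the lower bound in (9) follows. Each small $j$ clearly has positive probability.

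Conversely, at most one cyclic shift of $n$ given steps has $\tau_0=n$. So $\mathbb Q(\tau_0=n,L_n=j)\le Cn^{-3}$. Put $n_0=(j/\log^2j)^{3/4}$. By Lemma 4, outside an event of probability $Ce^{-c\log^2j}$, a cell of size $j$ has at least $j/2$ boundary nodes deeper than $n_0$. Counting these with (5) bounds the remaining probability by $Cj^{-1}\sum_{n>n_0}n^{-3}$. This proves (9).

Counting the boundary nodes of $H$ in the same way bounds the left side of (10) by
$$r^{-1}\sum_n\mathbb Q(\tau_0>n,\ S_n\le\eta,\ L_n\ge r).$$
By Lemma 3(a), such a time $n$ exists with probability at most $Cr^{-1/2}$. After each such time, the walk is stopped within $C(1+\eta)^2$ steps with probability at least $1/2$, since $\tau_w\le L_{\tau_w}$. This proves (10) for $\eta\ge1$.

For (11), and for (10) with $\eta<1$, condition on the children. If $r\ge2$, one of them must have $|H|\ge(r-1)/d$ and $W\le\lambda+1$, which has probability at most $Cr^{-3/2}$. In addition, $\xi$ must lie in a given interval of length $\eta$, which has probability at most $C\eta^{1/2}$. □

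From now on $k$ is large, $\ell=\log k$, $0\le x\le2\ell/s_0$ and $\sqrt k\le m\le k$. We write $f\lesssim f'$ for $f\le C\ell^Cf'$. Since $\mathbb Q(P_h\le x)\le e^x(\mathbb E_{\mathbb Q}e^{-\pi_1})^h$ and $\pi_1>0$,
$$\sum_{h\ge\ell^2}\mathbb Q(P_h\le x)\le k^{-10}.\tag{12}$$

The next two lemmas limit how far a cardinality can be adjusted. An *attachment* to a set of void nodes is a finite union of cells hanging from them, closed under taking parent cells up to those nodes. Its price is the sum of the prices of its cells.

**Lemma 6.** *Consider $n$ void nodes with independent subtrees, and attachments of size at least $m$ and price at most $x$. Put $r=m/\ell^3$.*

*(a) If $n\le r^{3/2}/\ell$, such an attachment with all cells of size at most $r$ exists with probability at most $k^{-10}$.*

*(b) For every $n$, such an attachment exists with probability $\lesssim nm^{-3/2}e^{s_0x}$.*

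*Proof.* Let $t=s_0+1$, so that $\rho=\mathbb E^0[\nu e^{-t\pi}]<1$. Choose $c_0>0$ with $\rho'=\rho e^{(t+d)c_0}<1$, and put $\theta=c_0/r$.

Let $\Xi_h$ be the maximum of $\theta\cdot\text{size}-\text{price}$ over attachments to one node that use at most $h$ generations of cells, all of size at most $r$. Then
$$\Xi_{h+1}=1_{\{M\le r\}}\Big(\theta M-\pi+\sum_{\partial K}\Xi_h\Big)^+.$$
Put $e_h=\mathbb E^0e^{t\Xi_h}-1$. For $\alpha>0$ and $\beta\ge1$, we have $(\alpha\beta-1)^+\le(\alpha-1)^++\alpha(\beta-1)$. So, provided $e_h\le c_0/r$,
$$e_{h+1}\le C\,\mathbb E^0[(\theta M-\pi)^+;M\le r]+\rho'e_h.$$
Applying (11) to dyadic ranges of $M$ bounds the first term by $Cr^{-3/2}\ell$. By induction, $e_h\le Cr^{-3/2}\ell$ for all $h$.

An attachment as in (a) makes the sum of the $n$ values of $\Xi_\infty$ at least $c_0\ell^3-x$. Markov's inequality for its exponential proves (a).

Part (b) is trivial unless $n\le r^{3/2}/\ell$. In that case, it remains to count the cells larger than $r$ whose ancestors have total price at most $x$. By (6), (9) and (12), their expected number is $\lesssim ne^{s_0x}r^{-3/2}$. □

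A *pruning* of a cell deletes disjoint clusters $H_v$ from it, at cost $\sum W_v$. Put $I_m=[\max(k/2,k-2m),\,k+m]$ for $m<k$, and $I_k=[k/2,\infty)$.

**Lemma 7.** *Consider prunings of cost at most $x$ that delete more than $m/2$ nodes, with the sizes before and after both in $I_m$. The $\mathbb P^0$-probability that one exists is $\lesssim k^{-3/2}m^{-1/2}$.*

*Proof.* We first claim that
$$\mathbb Q(L_{\tau_w}\in I_m)\lesssim mk^{-3/2}\qquad(w\le x).\tag{13}$$
For $m=k$ this is Lemma 3(a). Otherwise, split the walk at its descending ladder times. By (12), apart from probability $k^{-10}$, $L_{\tau_w}$ is one of the sums $M_1+\dots+M_h$ with $h\le\ell^2+1$. If such a sum equals $j\ge k/2$, then one term is at least $j/h$. Conditioning on the other terms and using (5) and (9) bounds the probability of this by $\lesssim k^{-3/2}$. Summing over $h$ and $j$ proves (13).

Now sort the deleted clusters into $O(\ell)$ dyadic size classes, the last containing all sizes above $m$. For some dyadic $r$, at least $n=\lceil m/(C\ell r)\rceil$ of them have size at least $r$. At least $n/2$ of those have $W_v\le\min(x,2x/n)$, and each satisfies $M-|H_v|\in I_m$.

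By (4), (10) and (13), the expected number of nodes $v$ with these properties is $\lesssim n^{-1/2}r^{-3/2}mk^{-3/2}$. Markov's inequality bounds the probability of having $n/2$ of them by $\lesssim(nr)^{-3/2}mk^{-3/2}$. Since $nr\ge m/(C\ell)$, summing over $r$ completes the proof. □

## IV. Energy analysis

**Theorem 8.** *Let $k\to\infty$ with $J\ge k\log k$. With probability tending to one,*
$$F_k=\lambda_ck-\frac{11}{6s_0}\log k+O(\log\log k),\tag{14}$$
$$\max_{k\le j\le N}(F_j-\lambda_cj)=-\frac3{2s_0}\log k+O(\log\log k).\tag{15}$$
*Moreover, $\Lambda_k-\lambda_ck$ is bounded in probability. Hence $\Lambda_k-F_k=\frac{11}{6s_0}\log k+O(\log\log k)$ with probability tending to one. The upper bounds in (14) and (15) hold for every $J$ with $k\le N$.*

*Proof.* Condition on $K_0$ and its weights, which do not depend on $k$. By Lemma 2, it suffices to estimate the smallest $R(T)$.

*Upper bounds on the energy.* Suppose that $|T|\ge k$ and $R(T)\le x$. Let $K^*$ be a largest cell meeting $T$. By Lemma 6(a), outside an event of probability $k^{-10}$, we have $|K^*|>k/(2\ell^3)$.

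By (6) and (12), for any property of a single cell, the expected number of cells that have it and whose ancestors have total price at most $x$ is
$$\lesssim e^{s_0x}\,\mathbb P^0(\text{property}).\tag{16}$$
Here and below we omit the fixed factor $|\partial K_0|$. By (9), such a tree $T$ exists with probability $\lesssim e^{s_0x}k^{-3/2}$. Taking $x=\frac3{2s_0}\ell-C\log\ell$ proves the upper bound in (15).

Now let $|T|=k$. Let $\Gamma$ be the union of $K^*$ and its ancestor cells, and define:

- $D_1=|\Gamma|-|K^*|$;
- $D_2$, the total size of the cells outside $\Gamma$ that meet $T$;
- $D_3=|K^*\setminus T|$.

The cells counted by $D_2$ form an attachment to $\partial\Gamma$. The set $T\cap K^*$ results from a pruning of $K^*$ of cost at most $x$. Furthermore,
$$k-D_1-D_2\le|T\cap K^*|\le k.\tag{17}$$

We need two refinements of (16). First, also requiring $D_1>m/2$ multiplies the bound by $\lesssim m^{-1/2}$. Indeed, in (6) we may take $h\le\ell^2$, and then some $M_i$ exceeds $m/(4\ell^2)$, so Lemma 3(a) applies.

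Second, given $\Gamma$, Lemma 6(b) bounds the probability of $D_2>m/2$ by $\lesssim|\Gamma|m^{-3/2}e^{s_0(x-P_h)}$, where $P_h$ is the total price of the ancestors of $K^*$. The factor $e^{-s_0P_h}$ cancels the weight in (6). So requiring $D_2>m/2$ inserts the factor $|\Gamma|m^{-3/2}$ into (16).

If $D_1>k/4$, we obtain $\lesssim e^{s_0x}k^{-1/2}k^{-3/2}$. If $D_1\le k/4<D_2$, we obtain
$$\lesssim e^{s_0x}k^{-3/2}\,\mathbb E^0[k+M;\,M>k/(2\ell^3)]\lesssim e^{s_0x}k^{-2}.$$
We may therefore assume that $D_1,D_2\le k/4$, so that $|T\cap K^*|\ge k/2$.

Let $D=\max_iD_i$. If $D\le k^{2/3}$, then $|K^*|$ is within $2k^{2/3}$ of $k$, and (9) and (16) give $\lesssim e^{s_0x}k^{-11/6}$.

Otherwise, let $m$ be the least number $2^ik^{2/3}$ that is at least $D$, replaced by $k$ if it exceeds $k$. Then $D>m/2$. By (17), both $|K^*|$ and $|T\cap K^*|$ lie in $I_m$. For $m<k$ we have $\mathbb P^0(M\in I_m)\lesssim mk^{-5/2}$ and $|\Gamma|\le3k$, while $m=k$ forces $D=D_3$. Up to powers of $\ell$, the three cases have the following probability bounds:

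| Case | Bound divided by $e^{s_0x}$ |
|---|---|
| $D_1>m/2$ | $m^{-1/2}\cdot mk^{-5/2}$ |
| $D_2>m/2$ | $km^{-3/2}\cdot mk^{-5/2}$ |
| $D_3>m/2$ | $k^{-3/2}m^{-1/2}$, by Lemma 7 |

Each entry is at most $k^{-11/6}$ for $k^{2/3}\le m\le k$, and there are $O(\ell)$ values of $m$. Taking $x=\frac{11}{6s_0}\ell-C\log\ell$ proves the upper bound in (14).

*Lower bounds on the energy.* We first show that, for every $j\in[k/2,k]$, a void node has an attachment of size exactly $j$ and price $O(\log\ell)$ with probability at least $ck^{-11/6}\ell^{-4/3}$.

Put $r_*=(k/\ell^2)^{2/3}$. By (9), the node's cell has size in $[j-r_*/2,\,j]$ with probability at least $cr_*k^{-5/2}$. Divide its boundary into $\lfloor\ell\rfloor$ groups of at least $k/(5\ell)$ nodes each.

While $r\ge1$ nodes are still missing, search an unused group for a cell whose size lies in $(r-w,r]$, where $w=\lceil r^{5/2}\ell^2/k\rceil\le r$, and attach it. By (9), the search fails with probability at most $e^{-c\ell}$. Each success replaces $r/r_*$ by at most $(r/r_*)^{5/2}$. So $r=0$ after $O(\log\ell)$ steps, each of price at most $\lambda$. This proves the claim.

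Next we find many void nodes at which to try. Below a given void node, consider the void nodes at which the accumulated price first exceeds $x$. Call such a node *good* if at most $\ell^2$ cells lie above it, each of size at most $\ell^6$. Let $\Sigma$ be the sum of $e^{-s_0\cdot\text{accumulated price}}$ over good nodes.

By (6), (12) and Lemma 3(a), $\mathbb E^0\Sigma\ge1/2$. Given the cells above a good node, each of their at most $d\ell^8$ other boundary nodes contributes at most $1$ to $\Sigma$ in expectation. Hence $\mathbb E^0\Sigma^2\le C\ell^8$. By the Paley–Zygmund inequality, with probability at least $c\ell^{-8}$ there are at least $e^{s_0x}/4$ good nodes.

Every non-root cell has at least two boundary nodes. So, within $O(\log\ell)$ generations of cells below $K_0$, there are $\ell^9$ void nodes with independent subtrees. Since $\mathbb E^0M<\infty$, these generations have total size at most $\sqrt k$ with high probability.

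With high probability, we thus obtain $e^{s_0x}/4$ void nodes with conditionally independent subtrees. Each is joined to the root by a chain of complete cells of total size at most $k/2$ and total price at most $x+O(\log\ell)$.

Take $e^{s_0x}=k^{11/6}\ell^2$. With high probability, one of these nodes has an attachment of price $O(\log\ell)$ that completes its chain to exactly $k$ nodes. The resulting tree $T$ has a void boundary, so $R(T)\le x+O(\log\ell)$. It fits within $J$ levels, which proves (14).

For (15), take $e^{s_0x}=k^{3/2}\ell$ and ask only for a cell of size in $[k,2k]$.

*The relaxation.* Lemma 2 gives $\Lambda_k\le\lambda k+V$. The construction above, applied at $k'=\lfloor k\log k\rfloor$, gives a tree $T$ within $J$ levels with $|T|=k'$ and $R(T)=O(\ell)$. Since $R(K_0)=0$, mixing $K_0$ with $T$ to obtain mean cardinality $k$ loses at most $(k/k')R(T)=O(1)$. □

The leading term needs no assumption on depth: $F_k/k\to\lambda_c$ in probability whenever $k\to\infty$ and $k/N\to0$. The upper bound follows from Lemma 2.

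For the lower bound, fix a multiplier $\lambda'<\lambda_c$. The subtrees attaining $W_n$ have energy at least $\lambda'$ per node. Their mean size $\bar m$ tends to infinity with $n$, because $cd^n\le\mathbb EW_n\le(3\bar md^n)^{1/2}$. Fix $n$, and take the complete tree down to the first level $h$ with $(d-1)d^h\bar m\ge2k$. It has at most $4k/\bar m$ nodes, and $h+n\le J$ eventually. Attaching optimal subtrees one at a time, the law of large numbers gives $F_k\ge\lambda'(k-4k/\bar m-d^n)$ with high probability.

## V. Conclusion

We have found the energy of the exact tree projection of white noise on deep wavelet trees, and with it the gap left by the CSSA and the CPSS. Of the coefficient $11/6$, the part $3/2$ pays for reaching cardinality $k$ at all, and the remaining $1/3$ pays for meeting it exactly. For shallower trees we have proved the leading term and the upper bound in (14), but not a matching second term. We also have no closed form for $\lambda_c$ or $s_0$.
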